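# A Short Proof of Uniform Fairness and Constant Regret in Multiple-play Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a stochastic bandit in which $K$ of $M$ arms are selected in each round and every arm is entitled to a prescribed share of the rounds. The main result of Jin, Kim and Suh (2026) is that their algorithm Fair-MMAB(K) respects these shares at all times, whatever index it uses, and has $O(1)$ fairness-aware regret with UCB1 or KL-UCB. We give a short proof of this result. Fairness follows from a pigeonhole argument on the $M-K+1$ rounds ending at a first violation. The regret bounds for both indices then follow from one union bound. The proof uses only the inequalities of Hoeffding and Pinsker, and it gives an explicit bound valid for every horizon.

## 1. Introduction

A recommendation system that learns from clicks tends to stop showing the items that perform poorly. One remedy is to promise each item a minimum share of exposure. In the multi-armed bandit (MAB) model, this means that arm $i$ must be selected at least $\lfloor c_i t\rfloor$ times in the first $t$ rounds. A policy that keeps this promise for every $t$ is called *uniformly fair*.

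Patil et al. (2020) obtained uniform fairness and constant regret when one arm is selected per round. Jin et al. (2026) extended both guarantees to $K$ arms per round with the algorithm Fair-MMAB(K); this main result consists of their Theorems 3.4–3.6. Their proof solves a linear program in $\binom MK$ variables through its KKT conditions. It then sorts the arms into $M-K+2$ levels of unfairness and follows their movement between levels by induction. Finally, it estimates the spacing of the selections forced by fairness, and analyzes UCB1 and KL-UCB separately.

This paper proves the same result, for the same algorithm, without any of these steps. Our contributions are the following.

(i) We prove uniform fairness by a pigeonhole argument (Theorem 3.2). If an arm were to fall short, the last $M-K+1$ rounds would have to select $M$ different arms while avoiding that arm.

(ii) We prove one regret bound that covers both UCB1 and KL-UCB (Theorem 3.3). The optimal policy is never computed. We only count the rounds in which the indices misplace some arm relative to arm $K$.

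(iii) The statements become slightly stronger. They allow the endpoint $c_i=\frac1{M-K+1}$, and the regret bound holds for all $T$.

For completeness, Section 4 also treats the variant Fair-MMAB(K)-MF, on which the main result does not depend. Complete proofs are in the appendices. No result of Jin et al. (2026) or Patil et al. (2020) is assumed.

## 2. Problem Formulation

Let $[M]=\{1,\dots,M\}$ be the set of arms and let $1\le K<M$. In round $t$, the decision maker selects a set $Z(t)$ of $K$ arms and observes the reward of each. The $n$-th selection of arm $i$ yields $X_{i,n}\in[0,1]$. These variables are independent, and those of arm $i$ are identically distributed with mean $\theta_i$. As in (Jin et al., 2026), we assume $\theta_1>\dots>\theta_M$.

Write $\hat\theta_{i,n}=\frac1n\sum_{m=1}^nX_{i,m}$, and let $n_{i,t}$ be the number of selections of arm $i$ in rounds $1,\dots,t$. The shares $\boldsymbol c=(c_1,\dots,c_M)$ are fixed and do not depend on the horizon $T$. The *unfairness index* of arm $i$ is

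$$f_i(t)=c_it-n_{i,t}.$$

It starts at $0$, gains $c_i$ in every round, and loses $1$ whenever the arm is selected. Since $n_{i,t}$ is an integer, the requirement $n_{i,t}\ge\lfloor c_it\rfloor$ says exactly that $f_i(t)<1$.

Among all sequences of $T$ sets of $K$ arms that select each arm $i$ at least $\lfloor c_iT\rfloor$ times, fix one with the largest expected reward, and let $n_i^*$ be its number of selections of arm $i$. For the shares considered in Section 3.2, such sequences exist by Theorem 3.2. The *fairness-aware regret* is

$$\mathcal R_{\boldsymbol c}(T)=\sum_{i=1}^M\theta_i\big(n_i^*-\mathsf E[n_{i,T}]\big).$$

This is definition (2) of Jin et al. (2026), with the terms grouped by arm.

We use two classical inequalities.

- **Hoeffding's inequality** (Hoeffding, 1963). For $n\ge1$ and $\varepsilon>0$, we have $\mathsf P[|\hat\theta_{i,n}-\theta_i|\ge\varepsilon]\le2e^{-2n\varepsilon^2}$.
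- **Pinsker's inequality** (Lattimore & Szepesvári, 2020, Lemma 10.2). For $p,q\in[0,1]$, the divergence $d(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$ satisfies $d(p,q)\ge2(p-q)^2$.

## 3. Fair-MMAB(K)

### 3.1. Fairness Aware Regret

To bound the regret from above, we only need to know that the optimal sequence is feasible.

**Lemma 3.1.** *Every policy satisfies*

$$\mathcal R_{\boldsymbol c}(T)\le\sum_{i<K}(\theta_i-\theta_K)\big(T-\mathsf E[n_{i,T}]\big)+\sum_{j>K}(\theta_K-\theta_j)\big(\mathsf E[n_{j,T}]-\lfloor c_jT\rfloor\big).$$

*Proof.* Since $\sum_in_i^*=\sum_in_{i,T}=KT$, we have $\mathcal R_{\boldsymbol c}(T)=\sum_i(\theta_i-\theta_K)(n_i^*-\mathsf E[n_{i,T}])$. Now use $n_i^*\le T$ for $i<K$ and $n_j^*\ge\lfloor c_jT\rfloor$ for $j>K$. □

The right-hand side is the expression that Jin et al. (2026, Theorem 3.3) derive from their linear program.

### 3.2. Fair-MMAB(K) Algorithm

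Let $u_i(t)$ be the index assigned to arm $i$ after round $t$. Ties are broken arbitrarily throughout.

> **Algorithm 1: Fair-MMAB(K)** (Jin et al., 2026). In each round $t=1,\dots,T$:
>
> 1. Let $C(t)$ consist of the $K-1$ arms with the largest $u_i(t-1)$.
> 2. If some arm outside $C(t)$ has $f_i(t-1)>0$, let $\gamma(t)$ maximize $f_i(t-1)$ over $i\notin C(t)$. Otherwise, let $\gamma(t)$ maximize $u_i(t-1)$ over $i\notin C(t)$.
> 3. Select $Z(t)=C(t)\cup\{\gamma(t)\}$.

The first theorem is deterministic and assumes nothing about the indices.

**Theorem 3.2.** *If $0\le c_i\le\frac1{M-K+1}$ for all $i$, then Fair-MMAB(K) with any indices satisfies $n_{i,t}\ge\lfloor c_it\rfloor$ for all $i\in[M]$ and $t\in[T]$.*

*Sketch of Proof:* Suppose that arm $k$ is the first to fall short, and consider the last $M-K+1$ rounds. Once an arm is selected in this window, its unfairness index stays strictly below that of $k$. Hence $k$ is not selected, and every round after the first selects a new arm. This gives $K+(M-K)=M$ arms other than $k$, which is impossible. See Appendix A. □

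The constant $\frac1{M-K+1}$ cannot be increased for arbitrary indices. If $C(t)$ never changes, the other $M-K+1$ arms share one selection per round.

For the regret, we consider the UCB1 index (Auer et al., 2002) and the KL-UCB index with parameter $a\ge0$ (Garivier & Cappé, 2011). With $n=n_{i,t}$, they are respectively

$$u_i(t)=\hat\theta_{i,n}+\sqrt{\frac{2\ln t}{n}},\qquad u_i(t)=\max\Big\{q\in[\hat\theta_{i,n},1]\ \Big|\ d(\hat\theta_{i,n},q)\le\frac{\ln(t\ln^at)}{n}\Big\}.$$

We use only one property of these indices: for some constant $b\ge2$,

$$\big|u_i(t)-\hat\theta_{i,n_{i,t}}\big|\le\sqrt{\frac{b\ln t}{n_{i,t}}}\qquad\text{whenever }t\ge3\text{ and }n_{i,t}\ge1.\tag{1}$$

UCB1 satisfies (1) with $b=2$. KL-UCB satisfies it with $b=\max\{2,\frac{1+a}2\}$, by Pinsker's inequality and $\ln(t\ln^at)\le(1+a)\ln t$. Any convention may be used for the index when $t<3$ or $n_{i,t}=0$.

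**Theorem 3.3.** *Suppose that $0<c_i\le\frac1{M-K+1}$ for all $i$ and that the indices satisfy (1). Let $c_{\min}=\min_ic_i$ and $\Delta=\min_{i\ne K}|\theta_i-\theta_K|$, and let $T_0$ be the least integer $T_0\ge3$ with*

$$\frac{T_0}{\ln T_0}\ge\frac{32\,b}{c_{\min}\Delta^2}.$$

*Then, for every $T$, Fair-MMAB(K) satisfies*

$$\mathcal R_{\boldsymbol c}(T)\le(T_0+M)\sum_{i=1}^M|\theta_i-\theta_K|.$$

*In particular, its regret is $O(1)$ with UCB1 and with KL-UCB for any $a\ge0$.*

*Sketch of Proof:* By Theorem 3.2, every arm has linearly many samples. The indices therefore misplace an arm relative to arm $K$ in a bounded expected number of rounds. In all other rounds, arms $1,\dots,K-1$ are selected, and an arm $j>K$ is selected only if it is behind its share. Lemma 3.1 then gives the bound. See Appendix B. □

Theorems 3.2 and 3.3 together contain Theorems 3.4–3.6 of Jin et al. (2026).

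For $K\ge2$, the gap $\Delta$ involves $\theta_{K-1}-\theta_K$ as well as $\theta_K-\theta_{K+1}$. This is because an arm $i<K$ whose index ranks exactly $K$-th can lose its place to an arm that is behind its share. The estimate of $\mathsf P[i\notin Z(t)]$ in Appendix D of Jin et al. (2026) omits this case. Our proof covers it.

## 4. Fair-MMAB(K)-MF

For larger shares, Jin et al. (2026) make $L$ selections available for fairness, where $1\le L\le K$. We follow the three-step description in their Section 4.

> **Algorithm 2: Fair-MMAB(K)-MF.** In each round $t$:
>
> 1. Select the $K-L$ arms with the largest $u_i(t-1)$.
> 2. Among the other arms with $f_i(t-1)>0$, select the $L$ with the largest $f_i(t-1)$, or all of them if there are fewer than $L$.
> 3. Fill any remaining places with the unselected arms of largest $u_i(t-1)$.

**Theorem 4.1.** *If $0\le c_i\le\frac L{M-K+L}$ for all $i$, then Fair-MMAB(K)-MF with any indices satisfies $n_{i,t}\ge\lfloor c_it\rfloor$ for all $i\in[M]$ and $t\in[T]$.*

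*Sketch of Proof:* Here we keep the counting invariant of Patil et al. (2020) and Jin et al. (2026). When it is stated for all levels, it can be checked in two short cases. See Appendix C. □

Theorem 4.1 of Jin et al. (2026) is printed with a strict inequality, which fails at $t=1$ for any unselected arm. The statement above is the uniform fairness property that their proof addresses.

## 5. Related Work

Minimum selection fractions in combinatorial bandits were studied by Li et al. (2019) and Liu et al. (2022), who require fairness in the long run. The closest works to ours are Jin et al. (2026), to whom the algorithms and the results reproved here are due, and Patil et al. (2020), who treat $K=1$. Both prove uniform fairness by partitioning the arms into levels and maintaining a cardinality bound for each level. We know of no other proof of these guarantees. The proof of Theorem 3.2 has no levels and carries no information from the past except that all $f_i$ were below $1$. With $K=1$, it also proves the fairness of the FAIR-LEARN algorithm of Patil et al. (2020) with zero tolerance.

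Examining an interval that ends at a first missed deadline is a standard device in scheduling, going back at least to Liu & Layland (1973). Kuszmaul (2022) uses it for cup games and bamboo trimming, with other selection rules. A related count appears in the forced exploration lemma of Garivier & Kaufmann (2016), where undersampled arms are served one after another against a threshold common to all arms. What makes such a count work here, with unequal shares and $K-1$ uncontrolled selections per round, is inequality (2) of Appendix A.

The principle that linearly many free samples give bounded regret is also known. It appears in (Degenne et al., 2018) and underlies the regret bounds of Patil et al. (2020) and Jin et al. (2026). The union bound over sample sizes is the usual one from (Auer et al., 2002). We have not optimized the constant in Theorem 3.3, and Patil et al. (2020) give a smaller one for UCB1 when $K=1$ and $T$ is large.

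## 6. Summary

We gave a short proof that Fair-MMAB(K) is uniformly fair under any index and has constant fairness-aware regret under UCB1 and KL-UCB. Fairness comes from counting the distinct arms selected in one window of $M-K+1$ rounds. Constant regret then follows for every index satisfying (1). This includes the plain empirical mean, so optimism is not needed once all shares are positive.

## A. Proof of Theorem 3.2

We use one property of the algorithm: *if $\max_if_i(t-1)>0$, then $Z(t)$ contains an arm attaining this maximum.* Indeed, if no such arm is in $C(t)$, then $\gamma(t)$ is one.

Let $N=M-K+1$, so that an unfairness index grows by at most $1/N$ per round. Suppose that the theorem fails. Let $s+N$ be the first time at which some arm $k$ has $f_k(s+N)\ge1$. Then $s\ge0$, since $f_k(0)=0$, and $f_i(s)<1$ for all $i$.

For $1\le r\le N$, let $S_r=Z(s+1)\cup\dots\cup Z(s+r)$. Every arm $i\in S_r$ has been selected since time $s$, so

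$$f_i(s+r)\ \le\ f_i(s)+\frac rN-1\ <\ \frac rN\ \le\ f_k(s+N)-\frac{N-r}N\ \le\ f_k(s+r).\tag{2}$$

Thus the largest unfairness index at time $s+r$ is positive, and no arm of $S_r$ attains it. For $r<N$, round $s+r+1$ therefore selects an arm outside $S_r$. Since $|S_1|=K$, we obtain $|S_N|\ge K+N-1=M$. Hence $k\in S_N$, and (2) with $i=k$ and $r=N$ is a contradiction. □

## B. Proof of Theorem 3.3

Call round $t$ *good* if $u_i(t-1)>u_K(t-1)$ for all $i<K$, and $u_K(t-1)>u_j(t-1)$ for all $j>K$. Otherwise call it *bad*. Let $B$ be the number of bad rounds in $[T]$.

**The regret is controlled by $B$.** In a good round $t$, we have $C(t)=\{1,\dots,K-1\}$. Hence

$$T-n_{i,T}\le B\qquad\text{for }i<K.$$

In a good round, arm $K$ also has the largest index outside $C(t)$. So an arm $j>K$ is selected in that round only if $n_{j,t-1}<c_j(t-1)$, in which case $n_{j,t}\le\lfloor c_jT\rfloor+1$. After the last good round that selects $j$ (or from the start, if there is none), arm $j$ is selected at most $B$ times. Hence

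$$n_{j,T}-\lfloor c_jT\rfloor\le B+1\qquad\text{for }j>K.$$

Lemma 3.1 now gives

$$\mathcal R_{\boldsymbol c}(T)\le\big(\mathsf E[B]+1\big)\sum_{i=1}^M|\theta_i-\theta_K|.\tag{3}$$

**Bad rounds are rare.** Let $T_0\le t<T$. Since $t/\ln t$ increases for $t\ge3$,

$$c_{\min}t\,\Delta^2\ge32\,b\ln t.\tag{4}$$

In particular $c_{\min}t\ge1$, so Theorem 3.2 gives $n_{i,t}\ge\lfloor c_{\min}t\rfloor\ge c_{\min}t/2$ for every $i$. By (1) and (4), each $u_i(t)$ is then within $\Delta/4$ of $\hat\theta_{i,n_{i,t}}$.

If round $t+1$ is bad, some arm $i$ has $|u_i(t)-\theta_i|\ge\Delta/2$. For this arm, $|\hat\theta_{i,n}-\theta_i|\ge\Delta/4$ for some integer $n\in[c_{\min}t/2,\,t]$. There are at most $Mt$ pairs $(i,n)$ to consider. A union bound, Hoeffding's inequality, (4) and $b\ge2$ give

$$\mathsf P[\text{round }t+1\text{ is bad}]\le2Mt\,e^{-c_{\min}t\Delta^2/16}\le2Mt^{1-2b}\le2Mt^{-3}.$$

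Counting the first $T_0$ rounds as bad, we get

$$\mathsf E[B]\le T_0+2M\sum_{t\ge3}t^{-3}\le T_0+\frac M4.$$

Since $M\ge2$, we have $\mathsf E[B]+1\le T_0+M$, and (3) proves the theorem. □

## C. Proof of Theorem 4.1

Let $N=M-K+L$ and $A_j(t)=\{i\mid f_i(t)\ge j/N\}$. We show by induction on $t$ that

$$|A_j(t)|\le N-j\qquad\text{for all }j\in[N].$$

The case $j=N$ is the theorem. At $t=0$, all these sets are empty. Assume the bounds at time $t-1$.

*Case $j\le L$.* A selected arm $i\in A_j(t)$ has $f_i(t-1)=f_i(t)+1-c_i\ge(j+N-L)/N$. It thus belongs to $A_{j+N-L}(t-1)$, which has at most $L-j$ elements. There are $M-K=N-L$ unselected arms. Therefore $|A_j(t)|\le(L-j)+(N-L)=N-j$.

*Case $j>L$.* We have $A_j(t)\subseteq A_{j-L}(t-1)$. Since $A_N(t-1)$ is empty, every selected arm has $f_i(t)<c_i\le L/N$, and so lies outside $A_j(t)$. If $A_j(t)$ is empty, there is nothing to prove.

Otherwise, take $k\in A_j(t)$. This arm was not selected although $f_k(t-1)\ge(j-L)/N>0$. Step 2 of Algorithm 2 therefore selected $L$ arms with $f_i(t-1)\ge f_k(t-1)$. These arms lie in $A_{j-L}(t-1)\setminus A_j(t)$, so $|A_j(t)|\le N-(j-L)-L=N-j$. □
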